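# Jacobian-guided smoothing competes with every adaptive noise design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian regularization is usually justified by a first-order expansion, which does not bound the adversarial risk itself. Randomized smoothing does bound that risk, but isotropic noise loses a factor $\sqrt d$ against $\ell_\infty$ attacks, and adaptive noise has been designed by training, without optimality guarantees. We show that the Jacobian solves this design problem approximately. For Gaussian inputs, arbitrary labels and any attack norm, we give a training-free rule that places each noisy measurement according to the conditional second moment of the Jacobian. At a fixed excess error, its certified radius is within a dimension-free factor of that of every adaptive Gaussian smoothing scheme, whatever its number of rounds, noise covariances or computing power. The factor is proportional to the Frobenius Jacobian penalty. Consequently the true adversarial risk is at most a constant times the sum of the Jacobian regularized risk and the error of the best scheme. The proof rests on a new inequality, valid also for non-Gaussian noise, that limits what any smoothing mechanism can reveal about a network. For $\ell_\infty$ attacks, the rule can outperform every scheme with polylogarithmically many rounds by a factor $d^{1/2-o(1)}$.

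## 1. Introduction

Small perturbations of the input can change the predictions of an accurate deep network (Szegedy et al., 2014). For a classifier $g$ and an attack norm $\|\cdot\|$, the quantity to control is the adversarial risk

$$\tilde R_\rho(g)=\mathbb P\big(\exists\,\delta:\ \|\delta\|\le\rho,\ g(x+\delta)\ne y\big).\tag{1}$$

Jacobian regularization avoids the search over $\delta$ and minimizes

$$\hat R_\lambda(f)=\mathbb E\,\ell(f(x),y)+\lambda\,\mathbb E\|\nabla f(x)\|_F^2.\tag{2}$$

Wu and Li (2024) relate such objectives to the adversarial loss by a Taylor expansion. They pair the Frobenius penalty with $\ell_2$ attacks and an entrywise $\ell_1$ penalty with $\ell_\infty$ attacks, and study the generalization gap of these surrogates. This leaves open what a small value of (2) implies about (1). For the unmodified network it implies nothing: when $d\ge3$, narrow spikes around the points of a fine grid destroy robustness and change (2) arbitrarily little. Some post-processing is needed.

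The standard post-processing is randomized smoothing (Cohen et al., 2019). Noise of standard deviation $\sigma$ certifies an $\ell_\infty$ radius of order $\sigma/\sqrt d$. Adaptive smoothing (Lyu et al., 2024) tries to avoid this loss by observing the input in several noisy rounds, with earlier rounds deciding where later rounds are precise. The best design solves a sequential decision problem whose states are distributions on $\mathbb R^d$.

We give an explicit design. From any network $f$ it builds a certified classifier $g$ such that, for Gaussian inputs and every $\epsilon>0$,

$$\tilde R_\rho(g)\le C\big(e^*(\epsilon)+\hat R_{\rho/\epsilon}(f)\big).\tag{3}$$

Here $C$ is an absolute constant, and $e^*(\epsilon)$ is the least error of any smoothing mechanism of radius $\epsilon$ with any base classifier. The bound has no explicit dependence on dimension, width, depth, number of classes or attack norm.

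There are three contributions. First, we bound the variance of $f$ that any smoothing mechanism can explain, using only the second moment of the Jacobian (Theorem 1). Second, we deduce that a greedy Jacobian rule competes with all mechanisms at once, which gives (3) (Theorems 2 and 3). To our knowledge this is the first dimension-free approximation guarantee for the design of adaptive smoothing. Third, we work out the consequences for $\ell_\infty$ attacks. The rule certifies the radius suggested by the $\ell_1$ penalty, up to a factor exponential in the Frobenius penalty (Theorem 4). It can be far better than any scheme with few rounds (Proposition 2), and no smoothing mechanism avoids the exponential factor (Proposition 3).

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. For a matrix, $\|\cdot\|_F$ and $\|\cdot\|_{1,1}$ are the Frobenius and entrywise $\ell_1$ norms, and $\preceq$ is the positive semidefinite order. For a random vector, $\operatorname{Var}(U)=\mathbb E|U-\mathbb EU|^2$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The map $\operatorname{clip}$ is the projection onto $[0,1]$.

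## 2. Related works

**Jacobian regularization.** The penalty improves empirical robustness (Hoffman et al., 2019). Wu and Li (2024) supply our question and the two penalties, but none of their estimates is used here. For general input distributions there are computational obstacles to robust classification (Degwekar et al., 2019), which motivates a distributional assumption. Lange et al. (2026) study agnostic learning of robust classifiers in connection with Gaussian surface area. We instead post-process a given network and do not need to learn it.

**Randomized smoothing.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) establish dimension-dependent barriers for $\ell_\infty$ smoothing. The closest work is Lyu et al. (2024). They prove that adaptive composition is sound, and they train a two-round scheme with a mask network. We use their certificate and address which measurements to make. Voting on a denoised input follows Salman et al. (2020).

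**Query algorithms and gradient-based design.** Two ideas come from Boolean decision trees. The first is to follow the top-degree coefficients of a polynomial under conditioning, as in the revealment theorem of Schramm and Steif (2010). The second is to query influential variables repeatedly and charge the cost to the total influence (Blanc et al., 2021, 2022), building on O'Donnell et al. (2005). Those results concern exact queries to bits. Our competitors make arbitrarily many weak measurements in arbitrary directions, and need be neither Gaussian nor sequential. Choosing informative directions from the second moment of the Jacobian is familiar in nonadaptive dimension reduction (Zahm et al., 2020). Theorem 4 adapts the junta argument of Friedgut (1998); see also Austin (2016).

## 3. Problem setup

Let $x\sim N(0,\Sigma_0)$ in $\mathbb R^d$, and let the label $y\in\{1,\dots,k\}$ have any conditional law given $x$. By rescaling the input and the attack norm, we assume

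$$0\prec\Sigma_0\preceq I,\qquad \|\delta\|\le|\delta|\quad\text{for all }\delta.$$

A *network* is a nonconstant Lipschitz map $f$ from $\mathbb R^d$ to the probability simplex in $\mathbb R^k$. Its Jacobian $\nabla f(x)\in\mathbb R^{d\times k}$ satisfies $\|\nabla f\|_F\le L$ almost everywhere. Put

$$R(f)=\mathbb E|f(x)-e_y|^2,\qquad r_2=\mathbb E\|\nabla f\|_F^2,\qquad r_1=\mathbb E\|\nabla f\|_{1,1},$$

and $\hat R_\lambda(f)=R(f)+\lambda r_2$. The squared loss is at most the cross entropy, and softmax is a contraction. Hence our bounds also hold with the cross entropy loss and the Jacobian of the logits.

For positive semidefinite matrices define a cost and its dual,

$$c(\Lambda)=\max_{\|\delta\|\le1}\delta^\top\Lambda\delta,\qquad w(M)=\max\{\langle\Lambda,M\rangle:\Lambda\succeq0,\ c(\Lambda)\le1\}.$$

The cost is convex, and our normalization gives $\Lambda\preceq c(\Lambda)I$.

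**Definition 1 (Smoothing mechanism).** A *mechanism of radius $\epsilon$* draws an output $Z$ from a positive density $q(z\mid x)$ with respect to a fixed measure, independently of $y$ given $x$. For each $z$, the function $\log q(z\mid\cdot)$ is $C^2$ with bounded Hessian, and

$$-\nabla_x^2\log q(z\mid x)\preceq\Lambda_z\quad\text{for all }x,$$

where $\Lambda_z\succeq0$ is measurable in $z$ and $c(\Lambda_z)\le\epsilon^{-2}$.

The main example is an *adaptive Gaussian scheme*. It observes $z_t=A_tx+\xi_t$ in finitely many rounds, where the $\xi_t$ are independent standard Gaussian vectors. Each matrix $A_t$ is an arbitrary measurable function of a random seed and the earlier observations. The output consists of the seed and all observations, and $\Lambda_z=\sum_tA_t^\top A_t$.

Under $\ell_\infty$, isotropic smoothing has radius $\sigma/\sqrt d$. The masked scheme of Lyu et al. has radius $(d/\sigma_1^2+d/\sigma_2^2)^{-1/2}$. These are exactly the scale factors in their certificates. The definition also covers logistic and Student noise, and it is closed under adaptive composition, with the matrices $\Lambda_z$ adding.

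**Definition 2 (Benchmarks).** Let $\operatorname{err}_f(Z)=\mathbb E|f(x)-\mathbb E[f(x)\mid Z]|^2$. Define

$$\operatorname{opt}_f(\epsilon)=\inf_Z\operatorname{err}_f(Z),\qquad e^*(\epsilon)=\inf_{Z,\psi}\mathbb P(\psi(Z)\ne y),$$

where $Z$ ranges over mechanisms of radius $\epsilon$ and $\psi$ over all measurable base classifiers.

High certified accuracy makes $e^*$ small. Suppose a scheme of radius $\epsilon$ votes correctly with probability at least $\Phi(1)$ on a $1-\eta$ fraction of the data. Taking the majority of $j$ runs and applying Hoeffding's inequality gives $e^*(\epsilon/\sqrt j)\le\eta+e^{-j/5}$.

We use the following known certificate.

**Proposition 1** (Dong et al., 2022; Lyu et al., 2024). *Suppose an adaptive Gaussian scheme has $N$ rounds and always satisfies $c(A_t^\top A_t)\le1$. For every event $E$ determined by its output and independent randomness, and all $x,\delta$,*

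$$\mathbb P_{x+\delta}(E)\ge\Phi\big(\Phi^{-1}(\mathbb P_x(E))-\sqrt N\,\|\delta\|\big).$$

## 4. Main results

All proofs are in Appendix A.

### 4.1 What a smoothing mechanism can reveal

After the output of a mechanism is observed, the law of $x$ need not be Gaussian or log-concave. Its potential does have an upper curvature bound. This is enough to keep polynomials from becoming nearly constant.

**Lemma 1.** *Let $\nu$ be a probability measure with density $e^{-V}$ and finite moments of all orders. Suppose $V$ is $C^2$ with bounded Hessian, and $\nabla^2V\preceq S^{-1}$ for some $S\succ0$. If $h$ is a polynomial of degree at most $j$, where $j\ge1$, and $T=\nabla^jh$, then*

$$\operatorname{Var}_\nu(h)\ge\frac1{j!}\langle T,S^{\otimes j}T\rangle.$$

For $j=1$ this follows from the Cramér–Rao inequality. Equality holds for Hermite polynomials under the Gaussian measure, and this exactness drives the next theorem.

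**Theorem 1.** *Let $x\sim N(m,\Sigma)$ with $\Sigma\succ0$, let $f:\mathbb R^d\to\mathbb R^k$ be Lipschitz, and put $G=\mathbb E[\nabla f\nabla f^\top]$. Every mechanism of radius $\epsilon$ satisfies*

$$\operatorname{Var}\big(\mathbb E[f(x)\mid Z]\big)\le\frac4\epsilon\sqrt{\operatorname{tr}(\Sigma G)\;w(\Sigma G\Sigma)}.$$

The left side allows any amount of adaptivity, while the right side involves one fixed matrix. Thus, whenever some strategy learns much about $f(x)$, a single inexpensive measurement is aligned with the Jacobian. We can find that measurement without knowing the strategy.

### 4.2 Adversarial risk of Jacobian-guided smoothing

**Jacobian-guided smoothing.** Given an input $x$ and integers $N,n\ge1$, start from $m_0=0$ and $\Sigma_0$. For $t=0,\dots,N-1$:

1. Average $\nabla f\nabla f^\top$ over $n$ fresh samples from $N(m_t,\Sigma_t)$ to obtain $\hat G_t$. Put $\hat M_t=\Sigma_t\hat G_t\Sigma_t$.
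2. Choose $P_t\succeq0$ with $c(P_t)\le1$ and $\langle P_t,\hat M_t\rangle\ge\frac12w(\hat M_t)$.
3. Observe $z_t=P_t^{1/2}x+\xi_t$, with $\xi_t\sim N(0,I)$, and update
$$\Sigma_{t+1}=(\Sigma_t^{-1}+P_t)^{-1},\qquad m_{t+1}=\Sigma_{t+1}\big(\Sigma_t^{-1}m_t+P_t^{1/2}z_t\big).$$

Finally, draw $x'\sim N(m_N,\Sigma_N)$ and vote for $\arg\max_i f_i(x')$. The classifier $g(x)$ returns the most probable vote. As usual in smoothing, vote probabilities are estimated by repeated runs.

We write $\rho=N^{-1/2}$, and let $H_t$ denote everything sampled or observed before round $t$. Proposition 1 applies at every input, so the certificate does not depend on the Gaussian assumption.

Step 2 is a convex program. For $\ell_2$ attacks one takes $P_t=I$, and for $\ell_1$ attacks it is a semidefinite program. For $\ell_\infty$ attacks it is solved by the following standard form of the $\pi/2$ theorem (Nesterov, 1998).

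**Lemma 2.** *For the $\ell_\infty$ norm, $\operatorname{tr}\Lambda\le c(\Lambda)$, with equality for diagonal $\Lambda$. Moreover, $w(M)\le\frac\pi2\max_iM_{ii}$.*

Hence, under $\ell_\infty$, each round reads one coordinate with unit noise: the coordinate with the largest diagonal entry of $\hat M_t$.

**Theorem 2.** *If $n\ge dN^2L^2/r_2$, then simultaneously for all $\epsilon>0$,*

$$\operatorname{err}_f(H_N)\le\operatorname{opt}_f(\epsilon)+11\,\frac\rho\epsilon\,r_2.$$

To match the best mechanism of radius $\epsilon$ up to an additive error $\alpha$, it suffices to take $\rho\le\alpha\epsilon/(11r_2)$. The price of an efficient design is therefore the quantity that Jacobian regularization reduces.

The proof allows $r_2$ to be replaced throughout by any upper bound on it. One run uses $Nn$ Jacobian evaluations. For $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks, the remaining work is polynomial in $d,k,N,n$.

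**Theorem 3.** *Under the condition of Theorem 2, for every $\epsilon>0$ and $\lambda=\rho/\epsilon$,*

$$\tilde R_\rho(g)\le C\big(e^*(\epsilon)+\hat R_\lambda(f)\big),\qquad C=560.$$

*If $\hat R_\lambda(f)$ is within $\gamma$ of its infimum over all Lipschitz maps into the simplex, then*

$$\tilde R_\rho(g)\le C\big(3e^*(\epsilon)+\gamma+\rho/\epsilon^3\big).$$

*Both bounds also hold for the probability that Proposition 1 fails to certify the correct label at radius $\rho$.*

The first bound makes the Frobenius penalty a rigorous surrogate under every attack norm. The second contains no Jacobian term. It says that minimizing (2) on clean data and then applying the rule matches any jointly trained mechanism and base classifier, up to a constant factor in error, an additive $O(\alpha)$, and a change of radius from $\epsilon$ to $\alpha\epsilon^3$. In particular, if some mechanism attains small error at radius $d^{-o(1)}$, so does this procedure.

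### 4.3 The role of the $\ell_1$ penalty

A first-order expansion suggests an $\ell_\infty$ radius of order $1/r_1$. When the Frobenius penalty is also controlled, a radius of this order can be certified.

**Theorem 4.** *Let $\Sigma_0=I$ and let the attack norm be $\ell_\infty$. For $\alpha\in(0,1)$, put*

$$\epsilon=\sqrt{\alpha/3}\;e^{-5r_2/\alpha}\big/r_1.$$

*Then $\operatorname{opt}_f(\epsilon)\le\alpha$. Consequently, under the condition of Theorem 2, $\tilde R_\rho(g)=O(\alpha+R(f))$ whenever $\rho\le\alpha\epsilon/r_2$.*

## 5. Examples

In this section $\Sigma_0=I$ and the attack norm is $\ell_\infty$.

**Many rounds can be essential.** We use pointer chasing, a classical source of round separations (Nisan and Wigderson, 1993). Fix $J,b\ge1$, and put $D=(J+1)b$ and $d=D2^b$. Split the input into blocks $x_{l,p}\in\mathbb R^b$, indexed by $1\le l\le J+1$ and $p\in\{\pm1\}^b$. Set $p_1=(1,\dots,1)$ and $p_{l+1}=\operatorname{sign}(x_{l,p_l})$. The binary label is the first entry of $p_{J+2}$.

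**Proposition 2.** *For every $\alpha\in(0,1)$, there is a ReLU network of size polynomial in $d$ for which Jacobian-guided smoothing has $\tilde R_\rho(g)=O(\alpha)$ whenever $\rho\le\alpha^4D^{-7/2}$ and $n\ge dN^2$. In contrast, every adaptive Gaussian scheme with at most $J$ rounds and radius $\epsilon$, with any base classifier, has error at least*

$$\frac12-\frac{3Jb}{\epsilon}\sqrt{\frac{\log d}{d}}.$$

For polylogarithmic $J$, the rule certifies a radius $1/\operatorname{polylog}d$. Static anisotropic noise, two-round masks and all other $J$-round Gaussian schemes need radius $d^{-1/2+o(1)}$ to beat guessing by a constant.

**Adaptivity cannot overcome symmetry.** Theorem 1 also gives lower bounds that hold for any number of rounds.

**Proposition 3.** *If $f$ is invariant under a transitive group of coordinate permutations, then*

$$\operatorname{opt}_f(\epsilon)\ge\operatorname{Var}(f)-\frac{6r_2}{\epsilon\sqrt d}.$$

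*Moreover, with $B=1+\sqrt{2\log d}$, there is a ReLU network with $r_1\le2B$ and $r_2\le4B^2$ for which $\operatorname{opt}_f(\epsilon)\le1/8$ forces $\epsilon\le192B^2/\sqrt d$.*

The first statement covers networks invariant under cyclic shifts. In the second, $\epsilon r_1\le d^{-1/2+o(1)}$ while $r_2=O(\log d)$. Thus the factor $e^{-O(r_2)}$ in Theorem 4 has the right form at $\alpha=1/8$.

## 6. Conclusion

For Gaussian inputs, the conditional second moment of the Jacobian is enough to design adaptive smoothing with no dimension-dependent loss against any smoothing mechanism. This turns the Jacobian regularized risk into a bound on the true adversarial risk under an arbitrary norm.

The results have three limitations. The accuracy guarantee needs Gaussian inputs, although the certificate does not. We do not know whether the factor $r_2$ is necessary for efficient algorithms. Finally, the benchmark measures radius through the output-dependent curvature bound of Definition 1. Defenses certified by other arguments, such as a noisy maximum over many features, can have larger radii, and Proposition 3 does not restrict them.

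## Appendix A. Proofs

**Proof of Lemma 1.** A linear change of variables reduces to $S=I$. Let $\mathcal Lh=-\Delta h+\nabla V\cdot\nabla h$. The gradient of $V$ grows at most linearly and $\nu$ has all moments. Hence integration by parts gives

$$\mathbb E_\nu[u\,\mathcal Lh]=\mathbb E_\nu[\nabla u\cdot\nabla h]$$

for polynomials $h$ and for $C^1$ functions $u$ such that $u$ and $\nabla u$ have polynomial growth. Since $\nabla\mathcal Lh=\mathcal L\nabla h+\nabla^2V\,\nabla h$, we obtain Bochner's identity

$$\mathbb E_\nu(\mathcal Lh)^2=\mathbb E_\nu|\nabla^2h|^2+\mathbb E_\nu[\nabla h^\top\nabla^2V\,\nabla h].$$

We claim that every polynomial of degree at most $j$ satisfies

$$\mathbb E_\nu|\nabla h|^2\le j\,\mathbb E_\nu h^2.\tag{4}$$

This is trivial for $j=0$. Suppose it holds for $j-1$. Applying it to each $\partial_ih$ and using $\nabla^2V\preceq I$ gives $\mathbb E_\nu(\mathcal Lh)^2\le j\,\mathbb E_\nu|\nabla h|^2$. Therefore

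$$\mathbb E_\nu|\nabla h|^2=\mathbb E_\nu[h\,\mathcal Lh]\le\big(\mathbb E_\nu h^2\big)^{1/2}\big(j\,\mathbb E_\nu|\nabla h|^2\big)^{1/2},$$

which proves (4). Apply (4) to $h-\mathbb E_\nu h$ and then successively to its partial derivatives. This yields $|\nabla^jh|^2\le j!\operatorname{Var}_\nu(h)$. ∎

**Proof of Theorem 1.** First let $m=0$ and $\Sigma=I$, and put $\bar\Lambda=\mathbb E\Lambda_Z$. Let $\Pi$ denote conditional expectation given $Z$. Decompose $f-\mathbb Ef=\sum_{j\ge1}f_j$ by Hermite degree, and put $G_j=\mathbb E[\nabla f_j\nabla f_j^\top]$. By orthogonality,

$$G=\sum_jG_j,\qquad \operatorname{tr}G_j=j\|f_j\|_{L^2}^2.$$

Let $h$ be one output coordinate of $f_j$, and let $T=\nabla^jh$, a constant symmetric tensor. The Hermite isometry, applied to $h$ and its directional derivatives, gives

$$\mathbb Eh^2=\frac{|T|^2}{j!},\qquad \mathbb E[\nabla h^\top\bar\Lambda\nabla h]=\frac{\langle T,(\bar\Lambda\otimes I^{\otimes(j-1)})T\rangle}{(j-1)!}.$$

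For almost every $z$, the posterior has all moments, because the prior does. Its potential is $|x|^2/2-\log q(z\mid x)$ plus a constant. So Lemma 1 applies with $S_z=(I+\Lambda_z)^{-1}$.

Diagonalize $S_z$ and use $1-\prod_ls_l\le\sum_l(1-s_l)$ for $s_l\in[0,1]$. Together with $I-S_z\preceq\Lambda_z$, this gives

$$I^{\otimes j}-S_z^{\otimes j}\preceq\sum_{l=1}^jI^{\otimes(l-1)}\otimes\Lambda_z\otimes I^{\otimes(j-l)}.$$

Since $T$ is symmetric and does not depend on $z$,

$$\mathbb E(\Pi h)^2=\mathbb Eh^2-\mathbb E\operatorname{Var}(h\mid Z)\le\frac{\mathbb E\langle T,(I^{\otimes j}-S_Z^{\otimes j})T\rangle}{j!}\le\mathbb E[\nabla h^\top\bar\Lambda\nabla h].$$

Summing over output coordinates gives

$$\|\Pi f_j\|_{L^2}^2\le\langle\bar\Lambda,G_j\rangle.\tag{5}$$

Put $a=\langle\bar\Lambda,G\rangle$ and $b=\operatorname{tr}G$, and let $K\ge0$ be an integer. For degrees at most $K$, use the triangle inequality, (5) and Cauchy–Schwarz. For higher degrees, use that $\Pi$ is a contraction. Then

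$$\|\Pi(f-\mathbb Ef)\|_{L^2}\le\sqrt{Ka}+\sqrt{b/(K+1)}.$$

If $a>0$, take $K=\lfloor\sqrt{b/a}\rfloor$, so that both terms are at most $(ab)^{1/4}$. If $a=0$, let $K\to\infty$. In both cases $\operatorname{Var}(\Pi f)\le4\sqrt{ab}$.

In general, write $x=m+\Sigma^{1/2}u$. This replaces $\Lambda_z$ by $\Sigma^{1/2}\Lambda_z\Sigma^{1/2}$ and $G$ by $\Sigma^{1/2}G\Sigma^{1/2}$. Hence $b=\operatorname{tr}(\Sigma G)$ and $a=\langle\bar\Lambda,\Sigma G\Sigma\rangle$. Convexity gives $c(\bar\Lambda)\le\epsilon^{-2}$, so $a\le\epsilon^{-2}w(\Sigma G\Sigma)$. ∎

**Proof of Lemma 2.** Averaging $\delta^\top\Lambda\delta$ over uniform $\delta\in\{\pm1\}^d$ gives $\operatorname{tr}\Lambda\le c(\Lambda)$. Equality for diagonal matrices is immediate.

For the second claim, scale $M\ne0$ so that $\max_iM_{ii}=1$. Raise every diagonal entry to $1$, obtaining $M'\succeq M$. Let $\delta$ be the sign vector of an $N(0,M')$ sample. Then $\mathbb E\delta\delta^\top=\frac2\pi\arcsin[M']$, with arcsine applied entrywise. The Taylor coefficients of arcsine are nonnegative, so the Schur product theorem gives $\arcsin[M']\succeq M'$. Thus $c(\Lambda)\ge\frac2\pi\langle\Lambda,M\rangle$ for all $\Lambda\succeq0$. ∎

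**Proof of Theorem 2.** By induction and Bayes' rule, the law of $x$ given $H_t$ is $N(m_t,\Sigma_t)$. The fresh samples in round $t$ are independent of $x$ given $H_t$. Define

$$G_t=\mathbb E[\nabla f(x)\nabla f(x)^\top\mid H_t],\qquad M_t=\Sigma_tG_t\Sigma_t,$$

$$\Psi_t=\mathbb E\|\Sigma_t^{1/2}\nabla f(x)\|_F^2=\mathbb E\operatorname{tr}(\Sigma_tG_t).$$

Since $\Sigma_t\preceq I$, we have $0\le\Psi_t\le r_2$.

*Decrease of the potential.* The matrix $Q=\Sigma_t^{1/2}P_t\Sigma_t^{1/2}$ satisfies $0\preceq Q\preceq I$. Therefore

$$\Sigma_t-\Sigma_{t+1}=\Sigma_t^{1/2}Q(I+Q)^{-1}\Sigma_t^{1/2}\succeq\tfrac12\Sigma_tP_t\Sigma_t.$$

The matrix $\Sigma_{t+1}$ is determined before $z_t$ is observed, so it is independent of $x$ given $H_t$. Hence

$$\Psi_t-\Psi_{t+1}=\mathbb E\langle\Sigma_t-\Sigma_{t+1},G_t\rangle\ge\tfrac12\mathbb E\langle P_t,M_t\rangle.$$

Summing over $t$ gives $\sum_{t<N}\mathbb E\langle P_t,M_t\rangle\le2r_2$.

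*Sampling error.* Put $\Delta_t=\sqrt d\,\|\hat G_t-G_t\|_F$. Every feasible $P$ has $\|P\|_F\le\sqrt d$, so $|\langle P,\hat M_t-M_t\rangle|\le\Delta_t$. By the choice of $P_t$,

$$w(M_t)\le w(\hat M_t)+\Delta_t\le2\langle P_t,M_t\rangle+3\Delta_t.$$

The samples are conditionally independent, and each has the marginal law of $x$. Thus

$$\mathbb E\Delta_t^2\le\frac dn\,\mathbb E\|\nabla f\|_F^4\le\frac{dL^2r_2}n\le\frac{r_2^2}{N^2}.$$

It follows that $\sum_{t<N}\mathbb Ew(M_t)\le7r_2$. Fix an index $t<N$ with $\mathbb Ew(M_t)\le7r_2/N$.

*Comparison with an arbitrary mechanism.* Let $Z$ be the output of a mechanism of radius $\epsilon$, drawn independently of the algorithm given $x$. Given $H_t$, the input is Gaussian and $Z$ still has kernel $q$. The law of total variance, Theorem 1 and Cauchy–Schwarz give

$$\begin{aligned}
\operatorname{err}_f(H_t)-\operatorname{err}_f(H_t,Z)
&=\mathbb E\operatorname{Var}\big(\mathbb E[f\mid H_t,Z]\,\big|\,H_t\big)\\
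&\le\frac4\epsilon\sqrt{\Psi_t\,\mathbb Ew(M_t)}\le4\sqrt7\,\frac\rho\epsilon\,r_2.
\end{aligned}$$

Finally, $\operatorname{err}_f(H_N)\le\operatorname{err}_f(H_t)$ and $\operatorname{err}_f(H_t,Z)\le\operatorname{err}_f(Z)$. Take the infimum over $Z$ and use $4\sqrt7<11$. ∎

**Proof of Theorem 3.** Given $H_N$, the points $x$ and $x'$ are independent with the same law. Hence $\mathbb E|f(x')-f(x)|^2=2\operatorname{err}_f(H_N)$. A wrong vote implies $|f(x')-e_y|^2\ge\frac12$. Therefore

$$\mathbb P(\text{vote}\ne y)\le2\,\mathbb E|f(x')-e_y|^2\le8\operatorname{err}_f(H_N)+4R(f).$$

Suppose the probability of a wrong vote at $(x,y)$ is less than $\Phi(-1)$. By Proposition 1, the correct vote then has probability greater than $\frac12$ throughout the ball of radius $\rho$. Markov's inequality bounds the probability of the remaining pairs, and gives

$$\tilde R_\rho(g)\le\frac{8\operatorname{err}_f(H_N)+4R(f)}{\Phi(-1)}.\tag{6}$$

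For every mechanism and base classifier,

$$\operatorname{err}_f(Z)\le\mathbb E|f(x)-e_{\psi(Z)}|^2\le2R(f)+4\,\mathbb P(\psi(Z)\ne y).$$

By Theorem 2, the numerator in (6) is at most $32e^*(\epsilon)+20R(f)+88\lambda r_2$. Since $88/\Phi(-1)<560$, the first bound follows.

For the second bound, fix $(Z,\psi)$ of radius $\epsilon$ and put $h_i(x)=\mathbb P(\psi(Z)=i\mid x)$. Jensen's inequality gives $R(h)\le2\,\mathbb P(\psi(Z)\ne y)$.

Since $\Lambda_z\preceq\epsilon^{-2}I$, each function $q(z\mid x)e^{|x|^2/(2\epsilon^2)}$ is log-convex in $x$. Integrals of log-convex functions are log-convex by Hölder's inequality. So, unless $h_i\equiv0$, the function $u=\log h_i\le0$ becomes convex after adding $|x|^2/(2\epsilon^2)$. It is locally Lipschitz, and at points of differentiability

$$0\ge u\big(x+\epsilon^2\nabla u(x)\big)\ge u(x)+\tfrac12\epsilon^2|\nabla u(x)|^2.$$

Thus $|\nabla h_i|^2\le2\epsilon^{-2}h_i^2\log(1/h_i)\le\epsilon^{-2}h_i$. Summing over $i$ gives $\|\nabla h\|_F^2\le\epsilon^{-2}$. The infimum of $\hat R_\lambda$ is therefore at most $2e^*(\epsilon)+\lambda/\epsilon^2$. Substitute this into the first bound. ∎

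**Proof of Theorem 4.** Put $a_i=\mathbb E|\partial_if|$ and $b_i=(\mathbb E|\partial_if|^2)^{1/2}$. Then $\sum_ia_i\le r_1$ and $\sum_ib_i^2=r_2$. Set

$$v=3r_2/\alpha,\qquad K=\lfloor v\rfloor,\qquad\theta=e^{-5v/3},\qquad S=\{i:a_i>\theta b_i\},$$

and let $f_S=\mathbb E[f\mid x_S]$.

Gaussian hypercontractivity (Bakry et al., 2014) states that the Markov operator multiplying Hermite degree $j$ by $3^{-j/2}$ contracts $L^{4/3}$ into $L^2$. By Jensen's inequality this also holds for vector-valued functions. With Hölder's inequality, it gives

$$\|h^{\le K}\|_{L^2}^2\le3^K\|h\|_{L^{4/3}}^2\le3^K\|h\|_{L^1}\|h\|_{L^2},$$

where $h^{\le K}$ is the part of $h$ of degree at most $K$. Every Hermite term of $f-f_S$ involves a coordinate outside $S$. Hence

$$\|f-f_S\|_{L^2}^2\le\frac{r_2}{K+1}+\sum_{i\notin S}\|(\partial_if)^{\le K}\|_{L^2}^2\le\frac\alpha3+3^K\theta r_2\le\frac{2\alpha}3.$$

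The last step uses $v3^v\le e^{5v/3}$.

Let $s=\sum_{i\in S}b_i\le r_1/\theta$. Observe each $x_i$ with $i\in S$ under independent Gaussian noise of variance $\sigma_i^2=\alpha/(3sb_i)$. The cost is $\sum_{i\in S}\sigma_i^{-2}=3s^2/\alpha\le\epsilon^{-2}$. The Gaussian Poincaré inequality for the posterior, followed by Jensen's inequality, gives

$$\mathbb E\operatorname{Var}(f_S\mid Z)\le\sum_{i\in S}\sigma_i^2b_i^2\le\alpha/3.$$

Since $f-f_S$ is orthogonal to all functions of $(x_S,Z)$, we get $\operatorname{err}_f(Z)\le\alpha$. The last claim follows from Theorem 2 and (6). ∎

**Proof of Proposition 2.** *Upper bound.* Let $\tau=\alpha/D$ and $\chi_p(u)=\operatorname{clip}(\min_ip^iu^i/\tau)$, where superscripts denote entries. Define

$$F_{J+2}(p)=\mathbf 1\{p^1=1\},\qquad F_l(p)=\max_{p'}\min\{\chi_{p'}(x_{l,p}),F_{l+1}(p')\}.$$

Put $F=F_1(p_1)$ and $f=(F,1-F)$. Maxima and minima are implemented by ReLU units and preserve Lipschitz constants. So $f$ has size polynomial in $d$, and $\|\nabla f\|_F^2\le2/\tau^2$.

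The network equals the label vector unless one of the $D$ coordinates on the pointer path lies in $[-\tau,\tau]$. Thus $R(f)\le2\alpha$.

Following the pointers with noise of standard deviation $\tau$ is a scheme of radius $\epsilon_0=\tau/\sqrt D$. Each sign is misread with probability $\arctan(\tau)/\pi\le\tau$, so $e^*(\epsilon_0)\le\alpha$. Apply Theorem 3 with $2/\tau^2$ in place of both $r_2$ and $L^2$. The adversarial risk is at most $5C\alpha$ whenever $\rho\le\alpha\epsilon_0\tau^2=\alpha^4D^{-7/2}$.

*Lower bound.* Draw independent standard Gaussian vectors $x^{(0)}\in\mathbb R^d$ and $u_1,\dots,u_{J+1}\in\mathbb R^b$. Put $p_{l+1}=\operatorname{sign}(u_l)$. Let $x^{(t)}$ be $x^{(0)}$ with block $(l,p_l)$ replaced by $u_l$ for each $l\le t$. Then $x=x^{(J+1)}$ is standard Gaussian, and its label is the first sign of $u_{J+1}$.

Compare the real experiment with an ideal one in which round $t\in\{1,\dots,J\}$ observes $A_tx^{(t)}+\xi_t$. The ideal transcript is independent of $u_{J+1}$, so every base classifier has error $\frac12$ there. The chain rule for relative entropy, applied to the joint laws of $x^{(0)}$, the $u_l$ and the transcript, gives

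$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\tfrac12\sum_t\mathbb E_{\rm ideal}\big|A_t(x-x^{(t)})\big|^2.$$

Write $x-x^{(t)}=\sum_{l>t}v_l$, where $v_l$ equals $u_l-x^{(0)}_{l,p_l}$ on block $(l,p_l)$ and vanishes elsewhere. In the ideal experiment, $A_t$ does not depend on $u_t,\dots,u_{J+1}$. So for $l>t$, the pointer $p_l$ is uniform and independent of $(A_t,x^{(0)},u_l)$.

Let $A_t^{(l)}$ consist of the columns of $A_t$ at level $l$, and put $U=\max_{l,p}|u_l-x^{(0)}_{l,p}|^2$. Averaging over $p_l$ gives

$$\mathbb E|A_tv_l|^2\le2^{-b}\,\mathbb E\big[\|A_t^{(l)}\|_F^2\,U\big].$$

By Lemma 2, $\sum_t\|A_t\|_F^2\le\epsilon^{-2}$ on every transcript. Also, $U/b$ is at most the largest square among $d$ variables $\zeta_i\sim N(0,2)$. Since $\mathbb Ee^{\zeta_i^2/8}=\sqrt2$, we have $\mathbb EU\le8b\log(\sqrt2d)\le12b\log d$. Cauchy–Schwarz over the at most $J$ levels now gives

$$\mathrm{KL}\le\frac{6Jb\log d}{2^b\epsilon^2}\le\frac{12J^2b^2\log d}{d\,\epsilon^2}.$$

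Pinsker's inequality completes the proof. ∎

**Proof of Proposition 3.** Symmetry gives $G_{ii}=r_2/d$ for all $i$. By Lemma 2 and Theorem 1, every mechanism of radius $\epsilon$ explains variance at most $4\sqrt{\pi/2}\,r_2/(\epsilon\sqrt d)$. This proves the first claim.

The variable $\max_ix_i$ has density $d\,\Phi(t)^{d-1}\varphi(t)$. This density is at most $B$. Indeed, for $t\ge\sqrt{2\log d}$ it is at most $1$. For smaller $t$, use

$$d\,\Phi(t)^{d-1}(1-\Phi(t))\le1,\qquad \frac{\varphi(t)}{1-\Phi(t)}\le1+\max(t,0).$$

Let $\mu$ be the median of the maximum, and put

$$F(x)=\operatorname{clip}\big(\tfrac12+2B(\max_ix_i-\mu)\big),\qquad f=(F,1-F).$$

The density bound shows that $F$ takes each of the values $0$ and $1$ with probability at least $\frac14$. Hence $\operatorname{Var}(f)\ge\frac14$.

Almost everywhere, $\nabla F$ is either zero or $2B$ times a coordinate vector, and the latter has probability at most $\frac12$. So $r_1\le2B$ and $r_2\le4B^2$. The first claim gives $\operatorname{opt}_f(\epsilon)\ge\frac14-24B^2/(\epsilon\sqrt d)$, which proves the second. ∎
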